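# Stochastic Rank-1 Bandits Beyond the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic rank-1 bandit, the outcome of an arm is the product of two independent hidden variables, one for its row and one for its column. So the outcome distributions factor, and not only their means. We ask which utility functions of the outcome can be optimized at a cost that scales with the number of rows and columns, $K+L$, instead of the number of arms, $KL$. For Hölder continuous utilities, we give a complete answer. If the utility is analytic, in a sense that we make precise, then the $n$-step minimax regret is $O(\sqrt{(K+L)n}\log(KL))$ once $n$ exceeds a polynomial in $KL$. Otherwise, no algorithm improves on $\sqrt{KLn}$ by a polynomial factor at polynomial horizons. We also find the rates for basic non-analytic objectives. Maximizing the probability of reaching a target has minimax regret $\Theta(\sqrt{KLn})$. Maximizing a capped outcome, with $K=L$, has minimax regret $\Theta(K\sqrt n/\log n)$ from polynomial horizons up to $n=\exp(\sqrt K/\log K)$.

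## 1 Introduction

We study objectives other than the mean in the *stochastic rank-1 bandit* of Katariya et al. [1]. In this model, an agent picks one of $K$ rows and one of $L$ columns, and sees the product of their random values. The values are independent and hidden. The matrix of means has rank 1, and this allows the agent to find its largest entry at a cost that scales with $K+L$.

One application in [1] is marketing, where the rows are population segments and the columns are channels. Suppose that the product $x$ is the demand created by a campaign. A seller with inventory $\tau$ cares about $\min\{x,\tau\}$. A seller with a sales target cares about $\mathbb 1\{x\ge\tau\}$, and a risk-averse seller may care about $1-e^{-x}$. In each case the goal is to maximize the expectation of a *utility* $f(x)$, and the matrix of expected utilities need not have low rank. Yet the $KL$ outcome distributions are still generated by only $K+L$ hidden ones. For which utilities does this help?

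This paper makes four contributions. First, we design an algorithm, `MellinElim`, which uses the fact that every complex moment of the outcomes is a rank-1 matrix, and we bound its regret (Theorem 1). Second, we prove a lower bound for any utility, by hiding the best arm in the parities of the two factors (Theorem 2). Third, we combine the bounds into a dichotomy: the $K+L$ scaling survives exactly for analytic utilities (Theorem 3). Fourth, we determine the rates for utilities with a jump or a cusp (Theorem 4). For $K=L$ and horizons $n$ that are a large fixed power of $K$, the results are as follows.

| Utility | Example | Minimax regret |
|---|---|---|
| Analytic | $1-e^{-x}$, any logistic curve | $\sqrt{Kn}$, up to a factor $\log K$ |
| Cusp of order $\beta\in(0,1]$ | $\min\{x,\tau\}$, where $\beta=1$ | $\Theta(K\sqrt n/\log^\beta n)$ |
| Jump | $\mathbb 1\{x\ge\tau\}$ | $\Theta(K\sqrt n)$ |

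Throughout, $K,L\ge2$, $D=KL$, $d=K+L$ and $\Lambda=\log D$, so that $4\le d\le D$ and $\Lambda>1$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or the Euclidean norm of a vector. We let $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$ and set $0^s=0$ for $s\in\mathbb H$. The letters $c$ and $C$ denote positive constants that may change between lines. They are absolute in Theorem 1 and in Lemmas 1, 2 and 6, and may depend on $f$ elsewhere.

## 2 Setting

An instance is a tuple $(K,L,P_{\rm U},P_{\rm V})$ as in [1], where $P_{\rm U}$ and $P_{\rm V}$ are arbitrary distributions on $[0,1]^K$ and $[0,1]^L$. In step $t$, vectors $\mathbf u_t\sim P_{\rm U}$ and $\mathbf v_t\sim P_{\rm V}$ are drawn independently of each other and of the past. The agent pulls an arm $a_t=(i_t,j_t)$ and observes only the *outcome* $\mathbf x_t=\mathbf u_t(i_t)\mathbf v_t(j_t)$. We write $\mathbf x_a$ for a generic outcome of arm $a$.

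The agent knows the horizon $n$ and a non-constant Borel utility $f:[0,1]\to[0,1]$. With $\theta_a=\mathbb E f(\mathbf x_a)$, its regret is
$$R(n)=n\max_a\theta_a-\mathbb E\sum_{t=1}^n f(\mathbf x_t).$$
The *minimax regret* $R^*_f(K,L,n)$ is the infimum over algorithms of the supremum of $R(n)$ over instances. The problem of [1] is the case $f(x)=x$.

The *Mellin transform* of arm $a=(i,j)$ is
$$M_a(s)=\mathbb E[\mathbf x_a^s]=\mathbb E[\mathbf u_1(i)^s]\;\mathbb E[\mathbf v_1(j)^s],\qquad s\in\mathbb H. \tag{1}$$
For each arm, it is holomorphic in $s$ and bounded by 1. For each $s$, it is a complex matrix of rank at most 1.

Let $g(z)=f(e^{-z})$ for $z\ge0$. We consider three kinds of utilities.

- $f$ is *sectorial* if $g$ extends to a bounded holomorphic function on a sector $\{z\neq0:|\arg z|<\varphi\}$ for some $\varphi>0$.
- $f$ has a *cusp of order* $\beta\in(0,1]$ if $f(x)=\kappa_+(x-\tau)_+^\beta+\kappa_-(\tau-x)_+^\beta+f_1(x)$, where $\tau\in(0,1)$, $\kappa_++\kappa_-\ne0$ and $f_1\in C^2[0,1]$.
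- $f$ has a *jump* if its one-sided limits at some $\tau\in(0,1)$ exist and differ.

A sectorial utility is real analytic on $(0,1)$. Conversely, a utility that is analytic on a neighborhood of $[0,1]$ is sectorial, because $e^{-z}$ maps a thin sector into that neighborhood. So sectoriality is analyticity together with a condition at the endpoints. This condition also admits $x^p$ and $(1-x)^p$ for $p>0$.

## 3 Naive Solutions

The agent can ignore the structure and run `MOSS` [2] on all arms. This gives $R^*_f=O(\sqrt{KLn})$ for any $f$. We know of no better bound in the literature for the examples in Section 1.

The agent can also feed the utilities to `Rank1Elim` [1], which compares rows by averaging over columns. But the best row now depends on the column. Let $f(x)=\min\{x,1/4\}$, let row 1 always have value $1/4$, and let row 2 be a fair Bernoulli variable. In a column with constant value 1, the rows earn $1/4$ and $1/8$. In a column with constant value $1/4$, they earn $1/16$ and $1/8$.

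A third idea is deconvolution. By (1), $M_{(i,j)}=M_{(i,1)}M_{(1,j)}/M_{(1,1)}$, so one row and one column typically determine every outcome distribution. However, the denominator can be extremely small, and Theorem 2 shows that no method avoids this difficulty.

Finally, if both factors were observed, the problem would be a semi-bandit. Then `SDCB` [3] would have regret $O(\sqrt{(K+L)n\log n})$ for every nondecreasing $f$, including caps and targets. So for these utilities, our lower bounds measure the cost of the factors being hidden.

## 4 `MellinElim` Algorithm

For each arm, we approximate $f(x)$ by a combination of powers $x^s$ whose means $M_a(s)$ are not too small. These means can be estimated jointly over all arms, at a cost that scales with $d$. The powers then serve as control variates, and only a small residual has to be learned arm by arm.

**Definition 1.** Let $\delta\in(0,1]$ and $\rho>0$. A finite measure $\omega$ on $\mathbb H$ with mass $A\ge1$ is a *$(\delta,\rho)$-dictionary* for $f$ if the following holds. For every random variable $\mathbf x\in[0,1]$, there is a measurable $b:\mathbb H\to\mathbb C$ such that $|b|\le1$, $b(s)=0$ whenever $|\mathbb E\,\mathbf x^s|<2\delta$, and
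$$\Big\|f(\mathbf x)-f(0)-\operatorname{Re}\int b(s)\,\mathbf x^s\,\omega(ds)\Big\|_2\le\rho .$$

The algorithm is given a dictionary. If $A>\sqrt D$ or $\rho>1$, it runs `MOSS`. Otherwise it replaces $\rho$ by $\max\{\rho,A/\sqrt D\}$, so that
$$A/\sqrt D\le\rho\le1, \tag{2}$$
and runs Algorithm 1 until $n$ pulls have been made. Below, $C_0$ is a sufficiently large absolute constant, and $e_a\in\{0,1\}^d$ is the indicator vector of the row and column of arm $a$.

---

**Algorithm 1: `MellinElim`.**

1. Draw $s_1,\dots,s_n$ i.i.d. from $\omega/A$. Let $\mathcal A$ be the set of all arms, and let $\varepsilon_*=\sqrt{(\rho^2D+A^2d\Lambda^2)/n}$.
2. For $\ell=0,1,\dots$, as long as $\varepsilon_\ell=2^{-\ell}\ge\Lambda\varepsilon_*$:
   - Set $p_\ell=(\varepsilon_*/\varepsilon_\ell)^2$ and $(y_a)\gets\texttt{Split}(\mathcal A,\varepsilon_\ell,p_\ell)$.
   - Pull each $a\in\mathcal A$ another $\lceil C_0(\rho^2\varepsilon_\ell^{-2}+A\varepsilon_\ell^{-1})\log(D/p_\ell)\rceil$ times. Let $\hat\theta_a$ be the average of $y_a$ over these outcomes.
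   - Remove from $\mathcal A$ every arm with $\hat\theta_a<\max_{a'\in\mathcal A}\hat\theta_{a'}-4\varepsilon_\ell$.
3. Set $(y_a)\gets\texttt{Split}(\mathcal A,\varepsilon_*,1/D)$.
4. Pull each $a\in\mathcal A$ $2D$ times. Then always pull the arm in $\mathcal A$ that maximizes $\bar y_a+3\rho(n/D)^{1/4}T_a^{-3/4}$. Here $T_a$ counts the pulls of $a$ in this step, and $\bar y_a$ is the average of $y_a$ over them.

**Procedure $\texttt{Split}(\mathcal A,\varepsilon,p)$.**

1. *Pilot.* Let $\eta=\delta\sqrt\varepsilon/(8D^2)$. Pull each $a\in\mathcal A$ $\lceil C_0\eta^{-2}\log n\rceil$ times. Let $P_{a,k}$ be the average of $x^{s_k}$ over the outcomes of $a$, and let $E_k=\{a\in\mathcal A:|P_{a,k}|\ge\delta\}$.
2. *Fit.* For each $a\in\mathcal A$, choose $b_{a,k}\in\mathbb C$ with $|b_{a,k}|\le\mathbb 1\{a\in E_k\}$ to minimize the average of $r_a^2$ over the pilot outcomes of $a$, where
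$$r_a(x)=f(x)-f(0)-\frac An\operatorname{Re}\sum_{k=1}^n b_{a,k}x^{s_k}.$$
3. *Linearize.* View $E_k$ as a bipartite graph on rows and columns, and take a spanning forest. Choose $\vartheta_k\in\mathbb C^d$ with $\exp(e_a^\top\vartheta_k)=P_{a,k}$ on the edges of the forest. Let $Q_{a,k}=\exp(e_a^\top\vartheta_k)\mathbb 1\{a\in E_k\}$.
4. *Explore.* Let $N=\lceil C_0A^2d\varepsilon^{-2}\log(D/p)\rceil+D$. Find a distribution $\pi$ on $\mathcal A$ that maximizes
$$\sum_{k=1}^n\log\det W_k,\qquad W_k=I+N\sum_a\pi_a|Q_{a,k}|^2e_ae_a^\top .$$
Pull each arm $\lceil N\pi_a\rceil$ times, and denote these pulls and their outcomes by $(a_t,\mathbf x_t)$.
5. *Estimate.* With $V_k=I+\sum_t|Q_{a_t,k}|^2e_{a_t}e_{a_t}^\top$, let
$$\gamma_{a,k,t}=Q_{a,k}\overline{Q_{a_t,k}}\;e_a^\top V_k^{-1}e_{a_t},\qquad \hat M_{a,k}=Q_{a,k}+\sum_t\gamma_{a,k,t}\,(\mathbf x_t^{s_k}-Q_{a_t,k}).$$
Return the *surrogate utilities*
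$$y_a(x)=f(x)-\frac An\operatorname{Re}\sum_{k=1}^n b_{a,k}\,(x^{s_k}-\hat M_{a,k}).$$

---

Step 5 of `Split` is one ridge-regression step for the logarithms of the factors in (1). Step 4 chooses a single design that serves all exponents on average, and it uses only arms that are still in $\mathcal A$. The main loop is an elimination scheme [4]. It stops early and hands over to a `MOSS`-like index, because a union bound over the arms would cost a logarithmic factor, comparable to the gain that we want to establish.

## 5 Analysis

Section 5.1 bounds the regret of `MellinElim` in terms of its dictionary. Section 5.2 gives a lower bound for all algorithms. Section 5.3 compares the two and derives our main results.

### 5.1 Upper Bound

**Theorem 1.** *With a $(\delta,\rho)$-dictionary of mass $A$ and any $n\ge2$, the regret of* `MellinElim` *on every instance satisfies*
$$R(n)\le C\Big(\rho\sqrt{KLn}+A\sqrt{(K+L)n}\,\log(KL)+(KL)^5\delta^{-2}\log^2n\Big).$$

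The proof has three steps. We first recall from Appendix A that the surrogate utilities have small bias and small variance. We then bound the regret of the elimination stages. Last, we bound the regret after elimination stops.

*Proof.* If `MOSS` is run, the claim follows from its $O(\sqrt{Dn})$ bound. If $n<D$ or $\varepsilon_*>1$, it follows from $R(n)\le n$. So assume (2), $n\ge D$ and $\varepsilon_*\le1$. It suffices to prove that $R(n)\le Cn\varepsilon_*+CD^5\delta^{-2}\log^2n$. Since $\varepsilon_*\ge n^{-1/2}$, there are $O(\log n)$ stages and $p_\ell\ge1/n$. For the analysis, we let a stage run to its end even if it passes the horizon.

*Surrogates.* Lemma 1 provides an event $\mathcal G$, determined by $s_1,\dots,s_n$, whose complement has probability at most $D^2/n$ and so contributes regret at most $D^2$. On $\mathcal G$, a call to $\texttt{Split}(\mathcal A,\varepsilon,p)$ returns, with conditional probability at least $1-p$, functions such that for all $a\in\mathcal A$,
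$$|\mathbb Ey_a(\mathbf x_a)-\theta_a|\le\varepsilon,\qquad \operatorname{Var}y_a(\mathbf x_a)\le9\rho^2,\qquad |y_a-\mathbb Ey_a(\mathbf x_a)|\le4A. \tag{3}$$
Here $\mathbf x_a$ is a fresh outcome.

*Elimination.* Say that stage $\ell$ *succeeds* if $|\hat\theta_a-\theta_a|\le2\varepsilon_\ell$ for all $a\in\mathcal A$. By (3) and Bernstein's inequality, it fails with conditional probability at most $2p_\ell$. If stages $0,\dots,\ell$ succeed, then an optimal arm remains and every remaining arm has gap at most $8\varepsilon_\ell$.

Suppose that all stages before $\ell$ succeed. Then every arm pulled in stage $\ell$ or later has gap at most $16\varepsilon_\ell$. Write $\varepsilon_\ell=w_\ell\Lambda\varepsilon_*$ with $w_\ell\ge1$, and note that $\log(D/p_\ell)\le3\Lambda(1+\log w_\ell)$. Counting pulls, the regret in stage $\ell$ is at most
$$C\,\frac{\rho^2D+A^2d}{\varepsilon_\ell}\log\frac D{p_\ell}+CD^5\delta^{-2}\log n\;\le\;Cn\varepsilon_*\frac{1+\log w_\ell}{w_\ell}+CD^5\delta^{-2}\log n .$$
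A first failure in stage $\ell$ adds at most $2p_\ell\cdot16\varepsilon_\ell n\le32n\varepsilon_*/w_\ell$ in expectation. The $w_\ell$ form a geometric sequence bounded below by 1, so the sum over stages is of the required order.

*Final steps.* Suppose that all stages succeed. Then the remaining gaps are at most $16\Lambda\varepsilon_*$, and this also holds if there was no stage. The regret in step 3 of Algorithm 1 is at most
$$CA^2d\Lambda^2/\varepsilon_*+C\Lambda D^5\delta^{-2}\log n\le Cn\varepsilon_*+CD^5\delta^{-2}\log^2n .$$
Failure of (3) in this call adds at most $16\Lambda\varepsilon_*n/D\le16n\varepsilon_*$.

If (3) holds, then the true gap of any remaining arm exceeds its surrogate gap by at most $2\varepsilon_*$. We apply Lemma 2 with $\sigma=3\rho$, which is allowed because $4A\le3\rho\sqrt{2D}$ by (2). It bounds the regret in step 4 by $2n\varepsilon_*+C\rho\sqrt{Dn}+6D^2$. Since $\rho\sqrt{Dn}\le n\varepsilon_*$, the claim follows. ∎

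### 5.2 Lower Bound

Let $Z$ be an integer random variable with finite support and $\mathbb E(-1)^Z=0$. Let $Z'$ be an independent copy, and let $S=Z+Z'$. Define
$$\operatorname{leak}(Z)=\sum_k|l_k|,\qquad l_k=\mathbb E\big[(-1)^Z\mathbb 1\{S=k\}\big].$$
When the leak is small, the sum says almost nothing about the parity of either term. It still reveals whether the two parities agree.

**Theorem 2.** *Let $n\ge KL$ and $\operatorname{leak}(Z)\le n^{-2}$. Let $z\ge0$ and $h>0$ be such that $z/2+hZ\ge0$ almost surely. Then*
$$R^*_f(K,L,n)\ge\frac\gamma8\sqrt{KLn}-2,\qquad\text{where}\quad\gamma=\big|\mathbb E[(-1)^Sg(z+hS)]\big| .$$

*Proof.* Let $(p_k)$ and $(q_k)$ be the laws of $Z$ and $S$. Let $\sigma\in\{\pm1\}$ be the sign of the expectation that defines $\gamma$, and let $\alpha=\frac12(D/n)^{1/4}\le\frac12$.

We define one instance for each arm $a=(i,j)$. All factors are independent and have the form $\exp(-z/2-hk)$ for a random integer $k$. The law of this integer is $p_k(1+\alpha(-1)^k)$ for row $i$, $p_k(1+\sigma\alpha(-1)^k)$ for column $j$, and $p_k$ for all other rows and columns. Observing an outcome is the same as observing the sum of two such integers. This sum has law

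- $q_k(1+\sigma\alpha^2(-1)^k)+(1+\sigma)\alpha l_k$ at arm $a$,
- $q_k\pm\alpha l_k$ at the other arms in row $i$ or column $j$,
- $q_k$ elsewhere.

Consider the *idealized* bandit in which the terms with $l_k$ are dropped. The law of each arm changes by at most $n^{-2}$ in total variation. By coupling, the expected total utility of any algorithm changes by at most 1, and so does $n$ times the optimal value. Hence the regret changes by at most 2.

In the idealized bandit, arm $a$ is better than every other arm by $\alpha^2\gamma$. We finish with the standard argument of [5]. Let $\mathbb E_a$ refer to this bandit and $\mathbb E_0$ to the bandit in which all arms have law $q$. Let $T_a$ be the number of pulls of $a$. The parity of $S$ is uniform, so the KL divergence between $q$ and the idealized law of arm $a$ is $-\frac12\log(1-\alpha^4)\le\alpha^4$. By Pinsker's inequality, $\mathbb E_aT_a\le\mathbb E_0T_a+n\alpha^2\sqrt{\mathbb E_0T_a/2}$. Therefore
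$$\frac1D\sum_a\mathbb E_aT_a\le\frac nD+n\alpha^2\sqrt{\frac n{2D}}\le\frac n2 .$$
So some idealized bandit has regret at least $\alpha^2\gamma n/2=\gamma\sqrt{Dn}/8$. ∎

We also need a simpler bound. Choose two points at which $f$ differs. Let the factors on the larger side take these two values, and let those on the other side equal 1. The lower bound for Bernoulli bandits [5] gives
$$R_f^*(K,L,n)\ge c\sqrt{(K+L)n}\qquad\text{for } n\ge K+L. \tag{4}$$

### 5.3 Discussion

The two bounds meet at the class of sectorial utilities.

**Theorem 3.** *Let $f$ be Hölder continuous. The following are equivalent.*

*(a) $f$ is sectorial.*

*(b) There is a $C$ such that $R^*_f(K,L,n)\le C\sqrt{(K+L)n}\,\log(KL)$ for all $K,L\ge2$ and $n\ge(KL)^C$.*

*(c) There are $c,C>0$ such that for every sufficiently large $K$, some $n\in[K^2,K^C]$ satisfies $R_f^*(K,K,n)\le K^{1-c}\sqrt n$.*

*Proof.* Assume (a). By Lemmas 3 and 4, $f$ has a dictionary with $A\le C$, $\rho\le CD^{-1/2}$ and $\delta=D^{-C}/2$. Theorem 1 then gives (b), because its last term is $O(\sqrt n)$ once $n$ exceeds a large enough power of $D$. Clearly (b) implies (c).

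Assume (c), and let $Z$ be binomial with parameters $m$ and $1/2$. Then
$$\sum_kl_k\zeta^k=\Big(\frac{1-\zeta}2\Big)^m\Big(\frac{1+\zeta}2\Big)^m=4^{-m}(1-\zeta^2)^m,$$
so $\operatorname{leak}(Z)=2^{-m}$. Moreover $\gamma=4^{-m}|\Delta_h^{2m}g(z)|$, where $\Delta_hg(z)=g(z+h)-g(z)$.

For large $m$, take $K=\lfloor2^{m/(2C)}\rfloor$ and the horizon $n$ given by (c). Then $2^{-m}\le n^{-2}$, and Theorem 2 yields
$$4^{-m}|\Delta_h^{2m}g(z)|\le8K^{-c}+16K^{-2}\qquad\text{for all } z\ge0,\ h>0 .$$
The right side decays exponentially in $m$. Taking one more difference at most doubles the supremum. So there are $C'$ and $\lambda\in(1,2)$ such that $|\Delta_h^kg(z)|\le C'\lambda^k$ for all $k$, $z$ and $h$. By Lemma 7, $f$ is sectorial. ∎

Thus any polynomial improvement over `MOSS` at polynomial horizons implies the full improvement, which is optimal up to $\log(KL)$ by (4). Smoothness is not enough: an infinitely differentiable utility that fails to be analytic at one interior point violates (c).

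Outside the sectorial class, the structure can still give a smaller improvement. The next theorem determines its size.

**Theorem 4.** *(i) If $f$ has a jump, then $c\sqrt{KLn}\le R^*_f(K,L,n)\le C\sqrt{KLn}$ for all $n\ge KL$.*

*(ii) If $f$ has a cusp of order $\beta$, then for all $n\ge(KL)^{11}$,*
$$c\left(\frac{\sqrt{KLn}}{\log^\beta n}+\sqrt{(K+L)n}\right)\le R^*_f(K,L,n)\le C\left(\frac{\sqrt{KLn}}{\log^\beta n}+\sqrt{(K+L)n}\,\log(KL)\right).$$
*The upper bound with $\beta=1$ also holds for every concave Lipschitz utility.*

*Proof.* The upper bound in (i) is that of `MOSS`. For (ii), use Lemma 5 with $\delta=n^{-1/100}/6$. It gives $A\le C$ and $\rho\le C\log^{-\beta}n$. The last term in Theorem 1 is $O(n^{5/11+1/50}\log^2n)=O(\sqrt n)$.

For the lower bounds, take $Z$ from Lemma 6 with $m=\lceil C\log n\rceil$, so that $\operatorname{leak}(Z)\le n^{-2}$. Then $S$ is symmetric, $\mathbb E(-1)^S=0$, $|S|\le2m+2$, $\mathbb ES^2\le C$ and $\mathbb P(S=0)\ge c$. Let $z_0=\log(1/\tau)$. By (4), the term $-2$ in Theorem 2 and any bounded range of $n$ can be absorbed into the constants. So it remains to bound $\gamma$ from below for large $n$.

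(i) By symmetry,
$$\mathbb E[(-1)^S\mathbb 1\{S\ge0\}]=-\mathbb E[(-1)^S\mathbb 1\{S<0\}]=\tfrac12\mathbb P(S=0).$$
Take $z=z_0+h/2$ and let $h\to0$. Then $\gamma\to\frac12|f(\tau+)-f(\tau-)|\,\mathbb P(S=0)\ge c$.

(ii) Take $z=z_0$ and $h=z_0/(2m+2)$. Uniformly over $|y|\le z_0$,
$$\tfrac12\big(g(z_0+y)+g(z_0-y)\big)-g(z_0)=\kappa|y|^\beta+O(|y|^{1+\beta}),\qquad\kappa=\tfrac12(\kappa_++\kappa_-)\tau^\beta\neq0 .$$
Hence $\gamma\ge|\kappa|h^\beta\,\big|\mathbb E[(-1)^S|S|^\beta]\big|-Ch^{1+\beta}$.

Let $\chi$ be the characteristic function of $Z$. It is real and vanishes at $\pi$. From $|k|^\beta=c_\beta\int_0^\infty(1-\cos kw)\,w^{-1-\beta}dw$, where $c_\beta>0$, we get
$$-\mathbb E[(-1)^S|S|^\beta]=c_\beta\int_0^\infty\frac{\chi(w+\pi)^2}{w^{1+\beta}}\,dw\ge\frac{c_\beta}{(2\pi)^{1+\beta}}\int_0^{2\pi}\chi(w)^2\,dw=\frac{c_\beta\,\mathbb P(S=0)}{(2\pi)^\beta}.$$
So $\gamma\ge ch^\beta\ge c\log^{-\beta}n$ for large $n$. ∎

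Consider the cap $f(x)=\min\{x,\tau\}$ with $K=L$. By Theorem 4,
$$R^*_f(K,K,n)=\Theta\!\left(\frac{K\sqrt n}{\log n}\right)\qquad\text{for } K^{22}\le n\le\exp(\sqrt K/\log K).$$
The regret reaches $O(\sqrt{Kn}\log K)$ only when $\log n$ is of order $\sqrt K/\log K$. With observed factors, the regret is $O(\sqrt{Kn\log n})$ at every horizon (Section 3).

This difficulty is unrelated to the small average values that slow down `Rank1Elim` [1]. In the instances that prove (ii), every factor lies in $[\tau,1]$.

## 6 Related Work

Katariya et al. [1] introduced the model and gave the first regret bound that is linear in $K+L$. The dependence on the average values was improved in [6], and Trinh et al. [7] attained the asymptotic lower bound of [1]. Both follow-ups consider Bernoulli factors. Every utility is then an affine function of the outcome, so our question does not arise. Factored bandits [8] allow more general rewards but require one row to be best in every column, which fails here (Section 3).

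Chen et al. [3] learn expected utilities of independent variables from semi-bandit feedback. Chen, Han and Wang [9] prove the result that is closest to ours in spirit. In adversarial combinatorial bandits with a link function, they show that the structure helps only if the link is a low-degree polynomial. Their lower bound also hides the best action from all actions that overlap it, but it uses correlated coordinates. Our factors must be independent and their product is fully observed. This calls for a different construction, and it moves the boundary from polynomial to analytic functions.

Several of our tools are borrowed. Li and Deshpande [10] approximate a utility by exponentials so that its expectation factors, in offline optimization with known distributions. Sampling the exponents is the method of random features [11], and the design in `Split` is an averaged form of that of Kiefer and Wolfowitz [12]. Lemma 2 adapts the analysis of `MOSS` [2], and the first step of Lemma 4 is a variant of Cartan's minimum modulus estimate. Lemma 7 is a form of the theorem of Beurling [13] and Kato [14], and we include a proof only for completeness. Logarithmic rates are familiar from deconvolution with very smooth noise [15]. Here the logarithm instead appears as a gain over the parametric rate $\sqrt{KLn}$.

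## 7 Conclusions

We asked which objectives benefit from the product structure of a stochastic rank-1 bandit. Among Hölder continuous utilities, the $K+L$ scaling holds at polynomial horizons exactly for the sectorial ones. At such horizons, a cusp of order $\beta$ reduces the benefit to a factor of $\log^\beta n$, and a jump reduces it to a constant.

Our upper bounds need a polynomial horizon, whose exponent we have not optimized. They also need the agent to observe the outcome, and not only its utility. We do not know whether the factor $\log(KL)$ in Theorems 3 and 4 is necessary.

## Appendix A: Upper Bound

**Lemma 1.** *Assume (2) and $n\ge D$. There is an event $\mathcal G$, determined by $s_1,\dots,s_n$, with $\mathbb P(\mathcal G)\ge1-D^2/n$ and the following property. On $\mathcal G$ and given the past, a call to* `Split` *with $\varepsilon\in(0,1]$ and $p\in[1/n,1]$ satisfies (3) with probability at least $1-p$.*

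*Proof.* **Exponents.** Let $b^*_a$ be the function that Definition 1 gives for $\mathbf x_a$. For fixed $x$, the sum $\frac An\sum_kb_a^*(s_k)x^{s_k}$ is an unbiased estimate of $\int b_a^*(s)x^s\omega(ds)$ with variance at most $A^2/n$. Let $\mathcal G$ be the event that for every arm $a$, the error of this estimate at $\mathbf x_a$ has $L^2$ norm at most $\rho$. By Markov's inequality and (2), $\mathcal G$ fails with probability at most $DA^2/(n\rho^2)\le D^2/n$. On $\mathcal G$, the coefficients $b^*_a(s_k)$ give a residual of norm at most $2\rho$.

**Variance.** Consider the $2n+1$ real functions $f-f(0)$, $\operatorname{Re}x^{s_k}$ and $\operatorname{Im}x^{s_k}$, all bounded by 1. By Hoeffding's inequality, with probability at least $1-1/(2n)$, the following holds for every $a\in\mathcal A$: $|P_{a,k}-M_a(s_k)|\le\eta$ for all $k$, and the pilot average of every product of two of these functions is within $\eta$ of its mean. We condition on such a pilot.

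Any feasible residual is a combination of these functions whose coefficients have $\ell_1$ norm at most $3A$. So its empirical and true second moments differ by at most $9A^2\eta\le\rho^2$. The coefficients $b_a^*(s_k)$ are feasible, since $|M_a(s_k)|\ge2\delta$ implies $a\in E_k$. Hence $\mathbb Er_a(\mathbf x_a)^2\le6\rho^2$. Also, $|r_a|\le2A$ and $y_a-r_a$ is constant. This proves the last two claims in (3).

**Linearization.** Fix $k$ and drop it from the notation. On an edge $a$ of the forest, $|M_a/P_a-1|\le\eta/\delta\le1/2$, so $M_a=P_a\exp(\zeta_a)$ with $|\zeta_a|\le2\eta/\delta$. Solve $e_a^\top\xi=\zeta_a$ on the forest, with $\xi=0$ at one vertex of each component. Then $\|\xi\|_\infty\le2d\eta/\delta\le\sqrt\varepsilon/(4D)$, and so $\|\xi\|_2\le1$.

On $E_k$, each of $M_a$ and $Q_a\exp(e_a^\top\xi)$ is the product of a nonzero row factor and a nonzero column factor. The value of such an array on any edge is the alternating product of its values along the forest path between the endpoints. The two arrays agree on the forest, and therefore on all of $E_k$. Since $|e_a^\top\xi|\le\sqrt\varepsilon/(2D)\le1/8$ and $|M_a|\le1$,
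$$M_a=Q_a+Q_ae_a^\top\xi+\mathrm{err}_a,\qquad|\mathrm{err}_a|\le\bar e:=\frac{\varepsilon}{4D^2}\qquad(a\in E_k). \tag{5}$$

**Design.** Let $\lambda_{a,k}=|Q_{a,k}|^2e_a^\top V_k^{-1}e_a$. The partial derivative of the design objective in $\pi_a$ is $N\sum_k|Q_{a,k}|^2e_a^\top W_k^{-1}e_a$. At a maximizer, each partial derivative is at most their $\pi$-average, which is $\sum_k\operatorname{tr}(W_k^{-1}(W_k-I))\le nd$. As $V_k\succeq W_k$, every $a\in\mathcal A$ satisfies
$$\frac1n\sum_k\lambda_{a,k}\le\frac dN. \tag{6}$$
Moreover, $\sum_t|\gamma_{a,k,t}|^2=|Q_{a,k}|^2e_a^\top V_k^{-1}(V_k-I)V_k^{-1}e_a\le\lambda_{a,k}$.

**Error.** The quantity to be bounded is
$$\mathbb Ey_a(\mathbf x_a)-\theta_a=\frac An\operatorname{Re}\sum_kb_{a,k}\big(\hat M_{a,k}-M_a(s_k)\big), \tag{7}$$
and only those $k$ with $a\in E_k$ contribute. For such $k$, which we again drop, (5) shows that the mean of $\hat M_a-M_a$ over the exploration outcomes is
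$$-\mathrm{err}_a-Q_ae_a^\top V^{-1}\xi+\sum_{t:\,a_t\in E_k}\gamma_{a,t}\,\mathrm{err}_{a_t}.$$
There are at most $2N$ pulls and $V\succeq I$. By the Cauchy–Schwarz inequality, this mean has modulus at most $\bar e+\sqrt{\lambda_a}\,(1+\sqrt{2N}\,\bar e)$. By (6) and $A\le\sqrt D$, the mean of (7) has modulus at most
$$A\sqrt{d/N}+A(1+\sqrt{2d})\,\bar e\le\varepsilon/2 .$$

Finally, (7) is a constant plus a sum of independent terms, one for each pull. The term of pull $t$ has modulus at most $B_t=\frac An\sum_k|\gamma_{a,k,t}|$, and $\sum_tB_t^2\le\frac{A^2}n\sum_k\lambda_{a,k}\le A^2d/N$. By Hoeffding's inequality, (7) deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2N/(8A^2d))\le p/(2D)$. A union bound over the arms completes the proof. ∎

**Lemma 2.** *Consider at most $D$ arms with i.i.d. rewards and gaps at most 3. Suppose that each reward has variance at most $\sigma^2$ and lies within $\sigma\sqrt{2D}$ of its mean. Pull each arm $2D$ times, and then always pull the arm that maximizes its average reward plus $\sigma(n/D)^{1/4}T^{-3/4}$, where $T$ is its number of pulls. The regret in at most $n$ steps is at most $C\sigma\sqrt{Dn}+6D^2$.*

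*Proof.* Let $m=n/D$ and $\varepsilon=\sigma/\sqrt m$, so that the bonus is $\varepsilon(m/T)^{3/4}$. Let $X_T$ be the centered sum of the first $T$ rewards of an arm. For $T\ge2D$,
$$\mathbb EX_T^4\le3T^2\sigma^4+2DT\sigma^4\le4T^2\sigma^4 .$$

Let $Y\ge0$ be the largest amount by which the index of a fixed optimal arm falls below its mean, over all $T\ge2D$. Doob's inequality on the blocks $[T,2T)$ with $T\in\{2D,4D,\dots\}$ gives
$$\mathbb P(Y>y)\le\sum_T\frac{16T^2\sigma^4}{(Ty+\varepsilon m^{3/4}T^{1/4})^4}\le16\sum_T\min\Big\{\frac{\varepsilon^4m^2}{y^4T^2},\frac Tm\Big\}\le C(\varepsilon/y)^{4/3}.$$
So $\mathbb EY\le C\varepsilon$, and arms with gap at most $\max\{\varepsilon,2Y\}$ contribute regret at most $Cn\varepsilon$.

An arm with gap $\Delta>\max\{\varepsilon,2Y\}$ and $T\ge2D$ pulls is pulled again only if $\varepsilon(m/T)^{3/4}>\Delta/4$ or $X_T/T>\Delta/4$. For $\Delta>\varepsilon$, the expected number of such $T$ is at most
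$$m(4\varepsilon/\Delta)^{4/3}+\sum_{T\ge1}\min\Big\{1,\frac{4^5\sigma^4}{T^2\Delta^4}\Big\}\le\frac{Cm\varepsilon}\Delta .$$
These arms contribute at most $CDm\varepsilon=Cn\varepsilon$, and the initial pulls contribute at most $6D^2$. The claim follows from $n\varepsilon=\sigma\sqrt{Dn}$. ∎

The next three lemmas construct dictionaries. A dictionary remains one when it is multiplied by a constant larger than 1, so we can ignore the requirement $A\ge1$.

**Lemma 3.** *If $f$ is Hölder continuous and sectorial, then $f(x)-f(0)=\int x^s\nu(ds)$ on $[0,1]$ for a finite complex measure $\nu$ on a cone $\{s\in\mathbb H:|s|\le B\operatorname{Re}s\}$.*

*Proof.* Let $\alpha\in(0,1]$ be a Hölder exponent of $f$. Take $\varphi<\pi/2$ smaller than the half-angle of the sector, and let
$$g_0(z)=g(z)-f(0)-(f(1)-f(0))e^{-z}.$$
Then $g_0$ is bounded for $|\arg z|\le\varphi$, and $|g_0(z)|\le C\min\{z^\alpha,e^{-\alpha z}\}$ for real $z>0$.

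On the strip $0\le\operatorname{Im}y\le\varphi$, consider the functions $g_0(e^y)\exp\big(\pm\alpha(y+iy^2/(2\varphi))\big)$. The second factor has modulus $\exp\big(\pm\alpha(1-\operatorname{Im}y/\varphi)\operatorname{Re}y\big)$. So both functions are bounded on the two edges and grow at most exponentially. By the Phragmén–Lindelöf principle, they are bounded on the strip. Together with conjugate symmetry, this gives
$$|g_0(z)|\le C\min\{|z|,|z|^{-1}\}^{\alpha/2}\qquad\text{for }|\arg z|\le\varphi/2 .$$

Let $\hat g_0(\zeta)=\int_0^\infty e^{-\zeta z}g_0(z)\,dz$. Rotating the ray of integration to $\arg z=\mp\varphi/2$ continues $\hat g_0$ to the region $\pi/2\le|\arg\zeta|\le\pi/2+\varphi/4$, where
$$|\hat g_0(\zeta)|\le C|\zeta|^{-1}\min\{|\zeta|,|\zeta|^{-1}\}^{\alpha/2}.$$
This bound is integrable along rays. Fourier inversion gives $g_0(z)=\frac1{2\pi i}\int_{i\mathbb R}e^{\zeta z}\hat g_0(\zeta)\,d\zeta$ for $z\ge0$, and the same bound lets us move the contour to the rays $\arg\zeta=\pm(\pi/2+\varphi/4)$.

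Now substitute $s=-\zeta$ and $x=e^{-z}$, and add an atom of weight $f(1)-f(0)$ at $s=1$. This proves the formula for $x\in(0,1]$. At $x=0$, both sides vanish. ∎

**Lemma 4.** *Let $f$ have the representation in Lemma 3, and let $\|\nu\|$ be the total variation of $\nu$. There is a constant $C_1$, depending only on $B$, such that $f$ has a $(D^{-C_1}/2,\ \|\nu\|D^{-1/2})$-dictionary of mass $2\|\nu\|$.*

*Proof.* **Minimum modulus.** Let $M$ be holomorphic on $\mathbb H$ with $|M|\le1$ and $M(1)\ne0$. Let $\operatorname{Re}s_0=1$ and $|s_0|\le B$. We claim that, with $C$ depending only on $B$,
$$\int_0^{1/2}\max_{|s-s_0|=t}\log\frac1{|M(s)|}\,dt\le C\log\frac1{|M(1)|}. \tag{8}$$
By Blaschke factorization, $\log(1/|M(s)|)$ is a nonnegative harmonic function plus the sum, over the zeros $\zeta$ of $M$, of
$$G(s,\zeta)=\tfrac12\log\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}\zeta}{|s-\zeta|^2}\Big).$$
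It suffices to prove (8) for each term. For the harmonic term, it follows from Harnack's inequality. For a zero $\zeta$, let $r=|\zeta-s_0|$.

- If $r>3/4$, then $|s-\zeta|\ge r/3\ge|1-\zeta|/C$ for $|s-s_0|\le1/2$. So $G(s,\zeta)\le CG(1,\zeta)$.
- If $r\le3/4$, then $G(1,\zeta)\ge1/C$. On the circle of radius $t$, $G(s,\zeta)\le\frac12\log(1+11/(t-r)^2)$, and the integral of this bound over $t$ is at most $C$.

This proves (8).

Now let $M(s)=\mathbb E\,\mathbf x^s$, and let $s$ be any point of the cone. Rescale (8) by $\operatorname{Re}s$ and apply Markov's inequality. For at least half of the values $t\in(0,1/2)$, we get
$$|M|\ge M(\operatorname{Re}s)^{C_1}\quad\text{on the circle with center } s \text{ and radius } t\operatorname{Re}s. \tag{9}$$

**Dictionary.** Let $\omega$ be twice the image of $|\nu|\otimes\mathrm{Unif}(0,\frac12)\otimes\mathrm{Unif}(0,2\pi)$ under the map $(s,t,\psi)\mapsto s+te^{i\psi}\operatorname{Re}s$. This measure does not depend on $\mathbf x$.

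Call $s$ *weak* if $M(\operatorname{Re}s)<1/D$. In that case $\|\mathbf x^s\|_2^2=M(2\operatorname{Re}s)<1/D$. So the weak part of $\int\mathbf x^s\nu(ds)$ has norm at most $\|\nu\|D^{-1/2}$, and we leave it in the residual.

If $s$ is not weak, we use the mean value property to write $x^s$ as the average of $x^{s'}$ over the circles that satisfy (9). These circles make up at least half of the radii. So the remaining part of the integral equals $\int x^{s'}\nu'(ds')$ for a complex measure with $|\nu'|\le\omega$, carried by the set where $|M|\ge D^{-C_1}$. The function $b=d\nu'/d\omega$ satisfies Definition 1. ∎

**Lemma 5.** *Suppose that $f$ has a cusp of order $\beta$, or that $f$ is concave and Lipschitz and $\beta=1$. For every $\delta\le1/6$, $f$ has a $(\delta,\,C\log^{-\beta}(1/(2\delta)))$-dictionary of mass at most $C$.*

*Proof.* **Fourier decay.** Let $H(z)=e^{z/2}\big(f(\min\{1,e^{-z}\})-f(0)\big)$ for $z\in\mathbb R$. It is continuous and decays exponentially in both directions. We claim that $\int|\Delta_h^2H|\le Ch^{1+\beta}$ for $h\le1$.

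In the concave case, this holds because $H'$ has bounded variation. For a cusp, let $z_0=\log(1/\tau)$. Points within $3h$ of $z_0$ contribute $O(h^{1+\beta})$, and points within $3h$ of $0$ contribute $O(h^2)$. Away from these two points, $|H''|$ is bounded by an integrable function plus, when $\beta<1$, the term $C|z-z_0|^{\beta-2}$. So the remaining points contribute $O(h^{1+\beta})$.

Taking $h=\pi/|w|$ shows that the Fourier transform of $H$ is $O(|w|^{-1-\beta})$. By inversion,
$$f(x)-f(0)=\int_{\mathbb R}x^{1/2+iw}\phi(w)\,dw,\qquad|\phi(w)|\le C(1+|w|)^{-1-\beta}.$$
Let $\omega$ be the measure $|\phi(w)|\,dw$ on the line $\operatorname{Re}s=1/2$.

**Small moments are rare.** Fix $\mathbf x$, with $M(s)=\mathbb E\,\mathbf x^s$ and $\bar x=M(1)$. We may assume that $\bar x>0$, since otherwise $b=0$ works. Let $T=\log(1/(2\delta))\ge1$ and $\mathcal B=\{w:|M(1/2+iw)|<2\delta\}$. The function $\log|M|$ is subharmonic and nonpositive. The Poisson inequality for the half-plane $\operatorname{Re}s>1/2$, at the point $s=1$, gives
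$$\log\bar x\le\int_{\mathbb R}\frac{\log|M(1/2+iw)|}{2\pi(1/4+w^2)}\,dw\le-T\int_{\mathcal B}\frac{dw}{2\pi(1/4+w^2)} .$$
Splitting $\mathcal B$ at $|w|=T$, we obtain
$$\int_{\mathcal B}|\phi|\le CT^{-\beta}+CT^{1-\beta}\int_{\mathcal B}\frac{dw}{1/4+w^2}\le CT^{-\beta}\big(1+\log(1/\bar x)\big).$$

Let $b$ be the phase of $\phi$ outside $\mathcal B$, and zero on $\mathcal B$. Since $\|\mathbf x^{1/2+iw}\|_2=\sqrt{\bar x}$, the residual has norm at most $CT^{-\beta}\sqrt{\bar x}\,(1+\log(1/\bar x))\le CT^{-\beta}$. ∎

## Appendix B: Lower Bound

The binomial law in the proof of Theorem 3 is too spread out to give sharp rates at a singularity. The next law also has an exponentially small leak, but keeps constant mass at its center.

**Lemma 6.** *For every $m\ge1$, there is a symmetric integer random variable $Z$ with $|Z|\le m+1$, $\mathbb E(-1)^Z=0$, $\mathbb EZ^2\le C$, $\mathbb P(Z=0)\ge c$ and*
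$$\operatorname{leak}(Z)\le(4m+5)(2m+1)\cos^{2m}(\pi/8).$$

*Proof.* Let
$$J_k=\Big(\frac{\sin(\pi k/16)}{\pi k/16}\Big)^4,\qquad B_k=\binom{2m}{m+k}\Big/\binom{2m}m ,$$
with $J_0=1$. Let $Z_0$ have law proportional to $J_kB_k$. The normalizing constant lies between 1 and $\sum_kJ_k<\infty$. Let $Z=Z_0+Z_1$, where $Z_1$ is independent of $Z_0$ and equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $\mathbb E(-1)^Z=0$. The claims on the support, the second moment and the central mass follow from $B_k\le\mathbb 1\{|k|\le m\}$ and $\sum_kk^2J_k<\infty$.

We have $J_k=\mathbb Ee^{ikU}$, where $U\in[-\pi/4,\pi/4]$ is a sum of four independent uniform variables on $[-\pi/16,\pi/16]$. Therefore
$$\sum_kJ_kB_ke^{ikw}=\frac{4^m}{\binom{2m}m}\,\mathbb E\cos^{2m}\Big(\frac{w+U}2\Big).$$
It follows that the characteristic function $\chi$ of $Z$ satisfies $|\chi(w)|\le(2m+1)\cos^{2m}(\pi/8)$ for $w\in[\pi/2,3\pi/2]$.

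Now $\sum_kl_ke^{ikw}=\chi(w+\pi)\chi(w)$, and one of $w$ and $w+\pi$ lies in that interval modulo $2\pi$. So every $|l_k|$ obeys the same bound. At most $4m+5$ of them are nonzero. ∎

For the last lemma, we use the following part of [16, Theorem 2.6.1]. If $F$ is holomorphic and $sF(s)$ is bounded on a sector $|\arg s|<\pi/2+\varphi$, where $0<\varphi\le\pi/2$, then $F$ is the Laplace transform of a function that is holomorphic on $|\arg z|<\varphi$ and bounded on every smaller sector.

**Lemma 7** (after Beurling and Kato). *Let $g$ be continuous on $[0,\infty)$. Suppose that for some $\lambda\in(1,2)$, $|\Delta_h^kg(z)|\le C\lambda^k$ for all $k\ge0$, $z\ge0$ and $h>0$. Then $g$ extends to a bounded holomorphic function on a sector.*

*Proof.* For $|\zeta|<1$, let $G_{z,h}(\zeta)=\sum_{k\ge0}g(z+kh)\zeta^k$. By Newton's formula $g(z+kh)=\sum_j\binom kj\Delta_h^jg(z)$, we have for small $\zeta$ that
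$$G_{z,h}(\zeta)=\sum_{j\ge0}\Delta_h^jg(z)\,\frac{\zeta^j}{(1-\zeta)^{j+1}} .$$
The right side converges on the open disc $\{\lambda|\zeta|<|1-\zeta|\}$, which contains $0$ and $-1$. So it continues $G_{z,h}$ to a fixed neighborhood of $-1$, where it is bounded uniformly in $z$ and $h$.

For $s\in\mathbb H$, the Laplace transform of $g$ is
$$\hat g(s)=\int_0^he^{-sz}G_{z,h}(e^{-sh})\,dz .$$
Given a real $w\ne0$, take $h=\pi/|w|$. Then $e^{-sh}$ lies in the above neighborhood of $-1$ whenever $|s-iw|<c|w|$. So $\hat g$ continues to this disc, and $|\hat g|\le C/|w|$ there. These continuations agree where the discs overlap, because each overlap is convex and meets $\mathbb H$.

We also have $|\hat g(s)|\le C/\operatorname{Re}s$ on $\mathbb H$. Hence $s\hat g(s)$ is holomorphic and bounded on a sector of half-angle larger than $\pi/2$. The quoted theorem and the uniqueness of Laplace transforms give the claim. ∎
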